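\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\vv}{\bm v}\newcommand{\vu}{\bm u}\newcommand{\vw}{\bm w}
\newcommand{\vb}{\bm b}\newcommand{\vf}{\bm f}\newcommand{\vg}{\bm g}
\newcommand{\mW}{\bm W}\newcommand{\mY}{\bm Y}
\newcommand{\cH}{\mathcal H}\newcommand{\cD}{\mathcal D}\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}\newcommand{\cG}{\mathcal G}\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}\newcommand{\Nf}{\mathfrak N}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}\newcommand{\eps}{\varepsilon}
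\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\conv}{conv}

\title{Factorized AdaBoost.MH Learns from Fewer Examples\\ than Any Efficient Reduction to Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorized AdaBoost.MH shares each binary classifier $\varphi$ among $K$ classes through a vote vector $\vv$. Its known convergence proofs choose $\vv$ first and then call a binary learner. They assume an edge on arbitrary pseudo-labels, which is possible only on samples that the ensemble can memorize. We replace this assumption by the minimal one, a factorized margin $\gamma$, and determine what sharing gains and what it costs. If a binary learner of VC dimension $d$ may be called $Q$ times, the sample complexity of reaching error $\eps$ is
\[
\widetilde\Theta\left(\frac{1}{\gamma^2\eps}\Big(K+d+\frac{Kd}{\log Q}\Big)\right),
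\]
for every $Q$ from a fixed polynomial to infinity. Optimizing $\vv$ and $\varphi$ jointly therefore achieves the optimal order $K+d$. The original AdaBoost.MH, and every other method with polynomially many binary calls, needs order $Kd$. We also show that the factor $K$ in the number of boosting rounds, recently removed under the pseudo-label assumption, is unavoidable up to logarithms for such methods. Finally, assuming the hardness of Learning with Errors, a polynomial-time learner needs $K^{1-o(1)}d$ examples when $d\ge 2K$, even if it is given the source code of the binary learner.
\end{abstract}

\section{Introduction}

Boosting builds an accurate predictor by repeatedly calling a learner for simple rules. With two classes, this design costs very little. If some vote over a class of VC dimension $d$ has margin $\gamma$, then AdaBoost reaches error $\eps$ from $\widetilde O(d/(\gamma^2\eps))$ examples. No method does better by more than logarithmic factors, however much it computes \citep{LR22}.

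With $K$ classes, AdaBoost.MH \citep{SS99} trains one binary classifier per class in every round. \citet{Kegl13} instead used the factorized rule
\[
\bm h(x)=\alpha\,\vv\,\varphi(x),\qquad \vv\in\{\pm1\}^K,\quad \varphi:\cX\to\{\pm1\},
\]
and reported better test errors. For decision stumps, one sweep finds the best pair $(\vv,\varphi)$. For a general base class, one fixes $\vv$, obtains a weighted binary problem with pseudo-labels, and passes it to a binary learner.

\citet{Kegl14} asked whether this reduction converges like boosting. \citet{ZZXL24} showed that a suitable $\vv$ retains a $1/\sqrt{2K}$ fraction of the weight, so that the number of rounds grows by at most a factor of order $K$. \citet{ZX26} computed the exact fraction and found that it always exceeds $1/3$, which removes that factor.

Both results assume that the binary learner has edge $\delta$ on whatever pseudo-labels it receives. As Section~\ref{sec:setup} explains, this limits the sample size to $n=O(d/\delta^2)$, where every labeling can be fitted. Two questions behind the algorithm thus remain open. Does factorization reduce the amount of data needed for learning? If so, can the reduction to a binary learner deliver the gain?

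This paper answers both. We assume only that some factorized ensemble has margin $\gamma$. Let $\Nf_Q$ be the smallest number of examples from which any algorithm reaches expected error $\eps$ with $Q$ calls to the binary learner. We prove
\[
\Nf_Q=\widetilde\Theta\left(\frac{1}{\gamma^2\eps}\Big(K+d+\frac{Kd}{\ln Q}\Big)\right),
\]
where the hidden logarithms do not involve $Q$. Factorization saves a factor of about $\min\{K,d\}$ in the sample size, and saving a factor $s$ requires a number of calls exponential in $s$. The whole trade-off is attained by Factorized AdaBoost.MH with a fixed list of candidate vote vectors.

Our lower bound plants a few useful classifiers among many useless ones, which we call decoys. The planted classifiers follow unknown vote vectors, so a query constructed without those vectors detects an edge of only about $\gamma/\sqrt K$. The decoys achieve an edge of about $\sqrt{d/n}$ on every query by fitting the sample. Until $n$ is close to $Kd/\gamma^2$, even exact risk minimization returns decoys only. To handle learners that can inspect the binary learner, we construct a tree of list-decodable codes that detects every query correlated with a planted vote vector. This lets us hide the planted classifiers in a public circuit.

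Section~\ref{sec:setup} gives the model, Section~\ref{sec:main} states the results, Section~\ref{sec:sketch} sketches the lower bounds, and Section~\ref{sec:conclusion} concludes. Related work is in Appendix~\ref{sec:related}, and complete proofs are in Appendices~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:other}.

\section{Problem Setup}\label{sec:setup}

\paragraph{Notations.} We write $[m]=\{1,\dots,m\}$, $\odot$ for the entrywise product, and $\langle\vw,\varphi\rangle=\sum_x w(x)\varphi(x)$. We set $\sign(0)=+1$ and identify functions on $[N]$ with vectors. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $C_0$ is a sufficiently large absolute constant. The tilde hides powers of $\Lambda=\ln(Kd/(\gamma\eps))$.

Let $\cX$ be countable and $K\ge2$. The examples $(x_i,c_i)$, $i\in[n]$, are drawn independently from a distribution $P$ on $\cX\times[K]$. Put $y_j(c)=+1$ if $j=c$ and $y_j(c)=-1$ otherwise, and let $\mY_{ij}=y_j(c_i)$. A score $\vf:\cX\to\R^K$ predicts its largest coordinate, with ties going to the smallest index. For a nonnegative $n\times K$ matrix $\mW$ of total mass one, the factorized edge is
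\[
\gamma(\vv,\varphi,\mW)=\sum_{i,j}\mW_{ij}\mY_{ij}v_j\varphi(x_i).
\]

Let $\cH\subseteq\{\pm1\}^{\cX}$ be closed under negation. A \emph{query} is a finitely supported $\vw:\cX\to\R$. Its signs are the pseudo-labels and its absolute values are the weights. A \emph{binary learner of dimension $d$ for $\cH$} is a map $A$ from queries into a class of VC dimension at most $d$ such that
\[
\langle\vw,A(\vw)\rangle\ge\max_{\varphi\in\cH}\langle\vw,\varphi\rangle\qquad\text{for every query }\vw.
\]
The main example is exact weighted empirical risk minimization (ERM) over a class $\cH$ of VC dimension at most $d$.

Algorithm~\ref{alg} applies K\'egl's reduction to each vote vector in a list $\cL$. With ERM and $\cL=\{\pm1\}^K$, it maximizes the edge jointly over $\vv$ and $\varphi$.

\begin{algorithm}[ht]
\caption{Factorized AdaBoost.MH with a list of vote vectors}\label{alg}
\KwIn{sample; binary learner $A$; list $\cL\subseteq\{\pm1\}^K$; number of rounds $T$}
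$\vf\leftarrow0$\;
\For{$t\leftarrow1$ \KwTo $T$}{
$\mW_{ij}\propto\exp(-\mY_{ij}f_j(x_i))$, normalized to total mass one\;
\lForEach{$\vv\in\cL$}{$\varphi_{\vv}\leftarrow A(\vw)$, where $w(x)=\sum_{i:x_i=x}((\mW\odot\mY)\vv)_i$}
choose the $\vv\in\cL$ with the largest edge $\gamma_t=\gamma(\vv,\varphi_{\vv},\mW)$\;
\lIf{$\gamma_t=1$}{\Return $\vv\varphi_{\vv}$}
$\vf\leftarrow\vf+\frac12\ln\frac{1+\gamma_t}{1-\gamma_t}\cdot\vv\varphi_{\vv}$\;
}
\KwOut{$\vf$}
\end{algorithm}

The usual calculation \citep{SS99,Kegl13} gives
\begin{equation}\label{eq:exp}
\frac1{nK}\sum_{i,j}e^{-\mY_{ij}f_j(x_i)}=\prod_{t=1}^T\sqrt{1-\gamma_t^2}\le\exp\Big(-\frac12\sum_{t=1}^T\gamma_t^2\Big).
\end{equation}

The analyses of \citet{ZZXL24} and \citet{ZX26} are uniform over $\mW$. Already for the all-one vote vector, every sign pattern is the pseudo-label vector of some $\mW$. If every pattern admits edge $\delta$ under uniform weights, then the Rademacher complexity of the base class on the sample is at least $\delta$. This complexity is $O(\sqrt{d/n})$, so $n=O(d/\delta^2)$.

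We therefore need a condition that can hold at all sample sizes. Let $\cF(\cH)$ be the convex hull of the functions $\vv\varphi$ with $\vv\in\{\pm1\}^K$ and $\varphi\in\cH$. It also contains $\vv\varphi$ for all $\vv\in[-1,1]^K$ and $\varphi\in\conv\cH$.

\begin{assumption}[Factorized margin $\gamma$]\label{ass}
There is an $\vf\in\cF(\cH)$ such that, for $P$-almost every $(x,c)$, we have $y_j(c)f_j(x)\ge\gamma$ for all $j\in[K]$.
\end{assumption}

On a finite sample, the minimax theorem shows that this holds exactly when every $\mW$ admits a factorized classifier with edge at least $\gamma$. In this sense the assumption is minimal. The theorem of \citet{ZX26} says that their condition implies ours on the sample, with $\gamma=\delta/3$.

A \emph{$Q$-call learner} knows $\cX,K,d,\gamma,\eps$, receives the sample, and makes at most $Q$ adaptive queries to $A$. It sees each answer as a function on all of $\cX$, and has no other access to $\cH$. It may randomize, compute without limit, and output any map $\cX\to[K]$.

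Let $\Nf_Q=\Nf_Q(K,d,\gamma,\eps)$ be the least $n$ such that, for each $\cX$, some $Q$-call learner has expected error at most $\eps$ on every instance $(\cH,A,P)$ of dimension $d$ satisfying Assumption~\ref{ass}. We allow $Q=\infty$. Our goal is to determine $\Nf_Q$.

\section{Main Theorems}\label{sec:main}

We give a lower bound and an upper bound, and then combine them. The parameter range is
\begin{equation}\label{eq:range}
K\ge2,\qquad 0<\gamma,\eps\le\tfrac1{10},\qquad d\ge C_0\ln(K/\gamma),\qquad \big(Kd/(\gamma\eps)\big)^{C_0}\le Q\le\infty .
\end{equation}

\begin{theorem}[Lower Bound for $\Nf_Q$]\label{thm:lower}
In the range \eqref{eq:range},
\[
\Nf_Q=\Omega\left(\frac1{\gamma^2\eps}\Big(K+d+\frac{Kd}{\ln Q}\Big)\right).
\]
This holds even if $|\cH|\le2^d$, the marginal distribution of $x$ is known, and $A$ is exact ERM with ties broken by a fixed order on $\cH$.
\end{theorem}

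\begin{theorem}[Upper Bound for Factorized AdaBoost.MH]\label{thm:upper}
Let $s\in[K]$ and $k=\lceil K/s\rceil$. There is an explicit list $\cL_s$ of at most $16k^42^s$ vote vectors, with $\cL_K=\{\pm1\}^K$, for which the following holds. Under Assumption~\ref{ass}, Algorithm~\ref{alg} with $T=\lfloor6k\ln(nK)/\gamma^2\rfloor+1$ classifies the whole sample correctly and has expected error
\[
O\left(\Big(K+\frac{Kd}{s}\Big)\frac{\ln^2(nK)}{\gamma^2n}\right).
\]
\end{theorem}

\begin{theorem}[Characterization of $\Nf_Q$]\label{thm:exact}
In the range \eqref{eq:range}, the ratio of $\Nf_Q$ to $(K+d+Kd/\ln Q)/(\gamma^2\eps)$ is $\Omega(1)$ and $O(\Lambda^2)$.
\end{theorem}

\begin{remark}
With joint maximization, Factorized AdaBoost.MH needs $\widetilde O((K+d)/(\gamma^2\eps))$ examples, which is optimal. The original AdaBoost.MH makes $K$ calls per round. With any polynomial number of rounds it therefore needs $\widetilde\Omega(Kd/(\gamma^2\eps))$ examples in the worst case, under the same assumption. The same lower bound covers random output codes, alternating optimization of $\vv$ and $\varphi$, and trees grown by these methods, provided the total number of calls is polynomial.
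\end{remark}

The next result is about training alone.

\begin{theorem}[Number of Boosting Rounds]\label{thm:rounds}
Let $K\ge32$ and $\gamma\le1/10$, let $n\ge K^2/\gamma^2$ be a multiple of $K$, and let $n^{C_0}\le Q\le e^K$.
\begin{enumerate}
\item On every sample of size $n$ with factorized margin $\gamma$, Algorithm~\ref{alg} with a suitable list reaches zero training error with at most $Q$ calls in $O\big(K\ln n/(\gamma^2\ln Q)\big)$ rounds.
\item For every $Q$-call algorithm there is such a sample, with an exact ERM learner, on which the following holds with probability at least $4/5$. Every ensemble $\sum_{t=1}^T\bm a_t\varphi_t$ with $\bm a_t\in\R^K$ that is formed from the answers received and has training accuracy at least $1/2$ satisfies
\[
T=\Omega\big(K\ln K/(\gamma^2\ln Q)\big).
\]
\end{enumerate}
The bounds match up to a constant when $n$ is polynomial in $K$.
\end{theorem}

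Under Assumption~\ref{ass}, AdaBoost.MH needs only $O(\ln(nK)/\gamma^2)$ rounds, since each coordinate has margin $\gamma$. For polynomial $Q$, the factorized reduction is thus slower by a factor $K$, up to logarithms. This is the factor that appeared in \citet{ZZXL24}. Its removal by \citet{ZX26} is correct under their condition, and Theorem~\ref{thm:rounds} shows that it does not extend to the minimal one.

One might hope to avoid these bounds by opening up the binary learner. In general this does not help either.

\begin{theorem}[Lower Bound with Access to the Source Code]\label{thm:white}
Assume that lockable obfuscation exists, as it does under the Learning with Errors assumption (Appendix~\ref{sec:white}). Fix $\eta\in(0,1)$ and polynomially bounded integers $d=d(K)\ge2K$ and $\nu=\nu(K)$. Along an infinite sequence of $K$ there are instances with factorized margin $1/6$, each with a domain of size $\mathrm{poly}(K)$ and a circuit of size $\mathrm{poly}(K)$, with the following properties.
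\begin{enumerate}
\item The circuit is a binary learner of dimension $d$ on all queries with $\nu$-bit integer entries.
\item Every polynomial-time algorithm that receives the circuit and at most $K^{1-\eta}d$ examples has worst-case expected error $1-o(1)$ over these instances.
\end{enumerate}
\end{theorem}

The exponent of $K$ is optimal. Algorithm~\ref{alg} with $s=1$ runs in polynomial time and uses $\widetilde O(Kd)$ examples, and rounding its queries to $O(\log(nK))$ bits costs only a constant factor in the edge. For $d=2K$, the theorem separates $K^{2-\eta}$ examples from $\widetilde O(K)$.

\section{Proof Sketch of the Lower Bound}\label{sec:sketch}

We describe the term $Kd/\ln Q$. Let $\cX=[N]$ and $\cU_r=\{\vu\in[-1,1]^N:\|\vu\|_2^2\le r\}$. The first step is a small class that gives a good answer to every query.

\begin{lemma}[Decoys]\label{lem:decoy}
For $r\ge1$ there is a class $\cD\subseteq\{\pm1\}^N$, closed under negation and containing the constants, with $\conv\cD\supseteq\cU_r$ and $\ln|\cD|\le4r+2\ln(N+1)+6$.
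\end{lemma}

To beat the decoys, a classifier must correlate strongly with a clipped version of the query.

\begin{lemma}[Clipping]\label{lem:clip}
Suppose $\conv\cD\supseteq\cU_r$. Each query $\vw$ determines a vector $\vb=\vb(\vw)$ such that, for every $\varphi\in\{\pm1\}^N$,
\[
|\langle\vb,\varphi\rangle|\le\tfrac12\sqrt r\,\|\vb\|_2\quad\Longrightarrow\quad|\langle\vw,\varphi\rangle|\le\max_{\psi\in\cD}\langle\vw,\psi\rangle .
\]
For integer $\vw$ and $r$, the vector $\vb$ is integral, satisfies $\|\vb\|_\infty\le\|\vw\|_\infty$, and is computable in polynomial time.
\end{lemma}

Let $N=Km$. Call $c:[N]\to[K]$ \emph{balanced} if every class has exactly $m$ points. Given a balanced $c$ and $\beta=6\gamma\le1$, we plant the classifiers
\begin{equation}\label{eq:plant}
\varphi_t(x)=v_{t,c(x)}\,\xi_t(x),\qquad t\in[L].
\end{equation}
Here the $\vv_t$ are uniform in $\{\pm1\}^K$, the signs $\xi_t(x)$ have mean $\beta$, and all are independent. Put $\cH=\cD\cup\{\pm\varphi_1,\dots,\pm\varphi_L\}$. Let $A_0$ be ERM over $\cD$ with a fixed order for ties. Let $A$ be ERM over $\cH$, with the planted classifiers appended to that order.

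\begin{lemma}[The Planted Classifiers Stay Hidden]\label{lem:hide}
Let $L=\lceil32\beta^{-2}\ln(40NK)\rceil$, $Q\ge40L$ and $r\ge16(1+\beta^2m)\ln Q$. Fix a balanced $c$ and a deterministic procedure, possibly depending on $c$, that makes at most $Q$ calls. With probability at least $9/10$, the labeling $c$ has factorized margin $\gamma$ over $\cH$ and the procedure receives the same answers from $A$ as from $A_0$.
\end{lemma}

Taking $r$ proportional to $d$ permits $m$ of order $d/(\gamma^2\ln Q)$. The answers of $A_0$ reveal nothing about unseen labels. The learner must therefore see a constant fraction of all $Km$ points. Giving these points total probability $8\eps$ supplies the factor $1/\eps$.

For Theorem~\ref{thm:white}, the circuit must answer correctly even on the rare queries where a planted classifier wins. We arrange that each such query reveals one of several secret keys by list decoding. Any one key unlocks the labeling $c$, from which a good answer is easy to compute. The decoder for a key uses only the keys below it in a tree, so the locks can be proved secure one at a time, from the top down.

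\section{Conclusion}\label{sec:conclusion}

Under the minimal margin condition, sharing binary classifiers lowers the sample complexity of multi-class boosting from order $Kd$ to order $K+d$. The gain comes from optimizing the vote vector and the classifier together, as K\'egl's stump learner does. It cannot be extracted efficiently from a general binary learner. Our bounds on $\Nf_Q$ leave a gap of $\Lambda^2$. The source-code lower bound is proved for constant margin and $d\ge2K$, and its binary learner may return classifiers outside $\cH$. We leave its extension to exact ERM open.

\appendix

\section{Related Works}\label{sec:related}

\paragraph{Multi-class boosting.}
Our starting point is the work of \citet{Kegl14}, \citet{ZZXL24} and \citet{ZX26}, which concerns training error. \citet{MS13} characterize weak learning conditions for base classifiers that predict one of $K$ labels. For such classifiers, \citet{BHMMS21} relate the number of calls to the resources required of the weak learner. The term $d/(\gamma^2\eps)$ in Theorem~\ref{thm:lower} is known from binary boosting \citep{LR22}, and we include its short proof for completeness.

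\paragraph{Shared classifiers and output codes.}
\citet{DSS12} compare the dimensions of one-against-all and output-code classes. The benefit of sharing features is studied by \citet{SWS11} for classes and by \citet{BBTUZ23} for tasks. Their algorithms scan an explicit feature set, which corresponds to $s=K$ in Theorem~\ref{thm:upper}. That case needs only standard counting. \citet{CS02} and \citet{DQ24} prove NP-hardness for related optimization problems over codes and over shared classifiers. Our lower bounds concern the learning problem itself, with no restriction on the output predictor.

\paragraph{Optimization with a linear oracle.}
Maximizing the factorized edge is an $\ell_1$-diameter problem. For that problem, oracle approximation factors of order about $\sqrt K$ are classical \citep{BGKKLS01,KN08}, and our list $\cL_s$ is in the same spirit. A bound for one optimization problem does not exclude learning by other means. The closest lower-bound technique is that of \citet{Oko26}, who uses a random code to mask hidden signs from an ERM oracle in multicalibration. Lemma~\ref{lem:decoy} is a version of the random polytope inclusion of \citet{GH02}. We need it with no constant loss in the cube, because $A$ is exact.

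\paragraph{Cryptography and codes.}
Cryptographic gaps in sample complexity go back to \citet{DGR99}. Lockable obfuscation is due to \citet{GKW17} and \citet{WZ17}, and the latter also combine it with error correction. The interpolation step of Lemma~\ref{lem:tree} is the decoder of \citet{PV05}, in the form given by \citet{GUV09}. We arrange these codes in a tree in order to detect normalized correlations as small as $K^{-1/2+\eta}$.

\section{Proof of the Lower Bounds}\label{sec:lower}

We use one moment inequality throughout. By H\"older's inequality,
\begin{equation}\label{eq:moment}
\E Z^4\le3(\E Z^2)^2\quad\Longrightarrow\quad\E|Z|\ge(\E Z^2/3)^{1/2}.
\end{equation}
The hypothesis is preserved under sums of centered, $4$-wise independent variables.

For $k\ge1$, let $\cG_k\subseteq\{\pm1\}^k$ be a multiset of size at most $16k^4$ whose coordinates are uniform and $4$-wise independent. To construct it, take a field of characteristic two with between $k$ and $2k$ elements, evaluate each polynomial of degree at most three at $k$ fixed points, and keep one bit of each value. By \eqref{eq:moment},
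\begin{equation}\label{eq:four}
\E_{\vg\in\cG_k}|\langle\vu,\vg\rangle|\ge\|\vu\|_2/\sqrt3\qquad\text{for all }\vu\in\R^k .
\end{equation}

\subsection{Proof of the Lemmas in Section~\ref{sec:sketch}}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
Fix $\vu\in\cU_r$ and $\vw\in\R^N$. We first bound the uniform measure $\mu_0$ of the set
\[
J=\{\psi\in\{\pm1\}^N:\langle\vw,\psi\rangle\ge\langle\vw,\vu\rangle\}.
\]
The set $I=\{x:|u(x)|>1/2\}$ has at most $4r$ elements. Let $\mu$ be the product measure with $\psi(x)=\sign w(x)$ on $I$ and $\E\psi(x)=u(x)$ outside $I$. Under $\mu$,
\[
\langle\vw,\psi-\vu\rangle\ge Z:=\sum_{x\notin I}w(x)\big(\psi(x)-u(x)\big).
\]
For $x\notin I$, the centered variable $\psi(x)-u(x)$ has absolute value at most $3/2$ and variance at least $3/4$. It therefore satisfies the hypothesis of \eqref{eq:moment}, and so does $Z$. Since
\[
\tfrac12\E|Z|=\E\max\{Z,0\}\le\big(\E Z^2\cdot\Prob(Z\ge0)\big)^{1/2},
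\]
we obtain $\mu(J)\ge1/12$. This is also true when $Z\equiv0$. Moreover,
\[
\E_{\mu_0}(d\mu/d\mu_0)^2=2^{|I|}\prod_{x\notin I}(1+u(x)^2)\le2^{4r}e^r\le e^{4r}.
\]
Cauchy--Schwarz now gives $\mu_0(J)\ge e^{-4r}/144$.

By Sauer's lemma, halfspaces cut out at most $2^{(N+1)^2}$ subsets of the cube. A union bound shows that $\lceil144(N+1)^2e^{4r}\rceil$ independent uniform points meet all the sets $J$ with positive probability. By the separation theorem, the convex hull of such points contains $\cU_r$. Adding their negations and the constants gives at most $300(N+1)^2e^{4r}$ classifiers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Suppose $\vw$ has at most $r$ nonzero entries. Its sign pattern, with zeros off the support, lies in $\cU_r$. Some decoy then attains $\|\vw\|_1$, and we take $\vb=0$.

Otherwise, let $\vb_\tau$ be $\vw$ with every entry clipped to $[-\tau,\tau]$, and put $\rho(\tau)=\|\vb_\tau\|_2^2/\tau^2$. At the smallest nonzero value of $|w(x)|$ we have $\rho>r$. Also $\rho(2\tau)\ge\rho(\tau)/4$ and $\rho(\tau)\le\|\vw\|_2^2/\tau^2$. Repeated doubling thus finds a $\tau$ with $r/4<\rho(\tau)\le r$, in polynomial time for integer input.

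Set $\vb=\vb_\tau$ and $\vu=\vb/\tau\in\cU_r$. Wherever $\vw-\vb$ is nonzero, $\vu$ equals its sign. Hence
\[
\max_{\psi\in\cD}\langle\vw,\psi\rangle\ge\langle\vw,\vu\rangle=\|\vw-\vb\|_1+\|\vb\|_2^2/\tau\ge\|\vw-\vb\|_1+\tfrac12\sqrt r\,\|\vb\|_2 .
\]
The claim follows from $|\langle\vw,\varphi\rangle|\le\|\vw-\vb\|_1+|\langle\vb,\varphi\rangle|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
\emph{The margin.} The average $F_j(x)=\frac1L\sum_tv_{t,j}\varphi_t(x)$ has mean $\beta$ if $j=c(x)$ and mean zero otherwise. By Hoeffding's inequality, all these averages are within $\beta/4$ of their means, except with probability at most
\begin{equation}\label{eq:marginfail}
2NK\exp(-L\beta^2/32).
\end{equation}
This is at most $1/20$. The score $f_j=(F_j-\beta/2)/(1+\beta/2)$ lies in $\cF(\cH)$ because $\cH$ contains the constants. Outside the exceptional event, its margin is at least $(\beta/4)/(3/2)=\gamma$.

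\emph{The answers.} For a fixed $\vb$, let $u_j=\sum_{x:c(x)=j}b(x)$. By Cauchy--Schwarz, $\|\vu\|_2^2\le m\|\vb\|_2^2$. Apply Hoeffding's lemma first to $\xi_t$ and then to $\vv_t$:
\[
\E e^{\langle\vb,\varphi_t\rangle}\le e^{\|\vb\|_2^2/2}\,\E e^{\beta\langle\vu,\vv_t\rangle}\le e^{(1+\beta^2m)\|\vb\|_2^2/2}.
\]
This holds for every multiple of $\vb$, so the Chernoff bound gives
\[
\Prob\Big(|\langle\vb,\varphi_t\rangle|>\tfrac12\sqrt r\,\|\vb\|_2\Big)\le2\exp\Big(-\frac r{8(1+\beta^2m)}\Big)\le\frac2{Q^2}.
\]

Now run the procedure with $A_0$. Its queries do not depend on the planted classifiers. By Lemma~\ref{lem:clip} and a union bound, no $\pm\varphi_t$ strictly beats the best decoy on any of these queries, except with probability $2L/Q\le1/20$. In that case, induction over the calls shows that the run with $A$ is identical.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

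\begin{lemma}[Unseen Labels]\label{lem:guess}
Let $c$ be a uniformly random balanced labeling, and let $S\subseteq[N]$ be independent of $c$. If a random predictor $g$ depends on $c$ only through $c|_S$, then its expected accuracy on a uniform point is at most $1/K+\E|S|/N$.
\end{lemma}
\begin{proof}
Condition on $S$, $c|_S$ and $g$. Each point outside $S$ has any given label with probability at most $m/(N-|S|)$. The expected number of correct predictions is therefore at most $|S|+m$.
\end{proof}

We prove the three terms separately. Each construction has a domain of $N\ge8$ points with deterministic labels. An example is uniform on the domain with probability $8\eps$, and is one fixed point of the domain otherwise. If $n\le N/(64\eps)$, the set $S$ of observed points satisfies
\begin{equation}\label{eq:seen}
\E|S|\le1+8\eps n\le N/4 .
\end{equation}
We show that every learner then has expected error above $\eps$ on some instance, so that $\Nf_Q>N/(64\eps)$.

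\subsubsection{The Term $Kd/\ln Q$}

We may assume $d\ge1536\ln Q$, since otherwise this term is $O(K)$. Use the planted instance with
\[
r=d/12,\qquad m=\Big\lfloor\frac d{384\beta^2\ln Q}\Big\rfloor\ge4,\qquad N=Km,
\]
and with $L$ as in Lemma~\ref{lem:hide}. Then $16(1+\beta^2m)\ln Q\le r$. By \eqref{eq:range}, we also have $Q\ge40L$ and
\[
\log_2|\cH|\le d/2+O(\ln(Kd/\gamma))\le d .
\]

Draw a uniformly random balanced $c$. Let $e_0\in[0,1]$ be the fraction of the domain misclassified when the learner runs with $A_0$. Lemma~\ref{lem:guess} and \eqref{eq:seen} give $\E e_0\ge1/4$.

Apply Lemma~\ref{lem:hide} conditionally on $c$, the sample and the learner's coins. With probability at least $9/10$, the instance has margin $\gamma$ and the run with $A$ has the same output. Consequently,
\[
\E\big[\text{error}\cdot\bm 1[\text{the instance has margin }\gamma]\big]\ge8\eps\big(\tfrac14-\tfrac1{10}\big)>\eps .
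\]
Some instance with margin $\gamma$ thus has expected error above $\eps$. Here $N=\Omega(Kd/(\gamma^2\ln Q))$.

\subsubsection{The Terms $d$ and $K$}

For each term we give a fixed class $\cH$ and two candidate labels per point, such that all $2^N$ resulting labelings have margin $\gamma$. Choose the labeling uniformly. ERM over $\cH$ reveals nothing about it, so by \eqref{eq:seen} the expected error is at least $8\eps\cdot\frac12\cdot\frac34>\eps$, for any number of calls.

\emph{The term $d$.} Let $r=d/12$, $N=\lfloor r/(4\gamma^2)\rfloor$ and $\cH=\cD$, so that $|\cH|\le2^d$. A vector $\sigma\in\{\pm1\}^N$ assigns the labels $1$ and $2$. Since $2\gamma\sigma\in\cU_r$, the score $(\gamma\sigma,-\gamma\sigma,-\frac12,\dots,-\frac12)$ lies in $\cF(\cH)$. It has margin $\gamma$.

\emph{The term $K$.} Put $k=\lfloor K/2\rfloor$, $M=\lfloor1/(12\gamma^2)\rfloor\ge8$ and $\gamma'=1/\sqrt{3M}\in[2\gamma,1/4]$. The domain is $[k]\times[M]$, so $N=\Omega(K/\gamma^2)$. Name $2k$ of the classes $(a,\pm1)$ with $a\in[k]$. The point $(a,i)$ has label $(a,\sigma_{a,i})$ for an arbitrary sign $\sigma_{a,i}$.

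Let $\cH$ consist of the constants, the maps $(a,i)\mapsto\pm g_i$ for $\vg\in\cG_M$, and the maps $(a,i)\mapsto\pm g_a$ for $\vg\in\cG_k$. Then $|\cH|\le2^d$.

By \eqref{eq:four} and separation, the convex set $\{\E_{\vg\in\cG_M}[z(\vg)\vg]:|z|\le1\}$ contains the ball of radius $1/\sqrt3$. So for each $a'$ there is a function $z_{a'}$ with $|z_{a'}|\le1$ and $\E[z_{a'}(\vg)g_i]=\gamma'\sigma_{a',i}$ for all $i$. It follows that $\cF(\cH)$ contains both of the scores
\begin{align*}
F_{(a',\tau)}(a,i)&=\E_{\vg\in\cG_M}[\tau z_{a'}(\vg)g_i]=\gamma'\tau\sigma_{a',i},\\
F'_{(a',\tau)}(a,i)&=\tfrac12\E_{\vg\in\cG_k}[g_{a'}g_a]-\tfrac12=-\tfrac12\bm1[a'\ne a].
\end{align*}
If $K$ is odd, give the remaining class the values $0$ and $-1/2$, respectively. The average of the two scores has margin at least $\gamma'/2\ge\gamma$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:white}}\label{sec:white}

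A \emph{lockable obfuscator} is a randomized polynomial-time algorithm. It takes a circuit $\Pi$ with $\lambda$ output bits, a message $c$ and a key $\kappa\in\{0,1\}^\lambda$, and produces a program with the following properties.
\begin{itemize}
\item On every input $z$, the program returns $c$ if $\Pi(z)=\kappa$, and returns $\bot$ otherwise.
\item Let $\Pi$ and $c$ have size polynomial in $\lambda$, and let $\kappa$ be uniform and independent of them. Then the program is indistinguishable from the output of a polynomial-time simulator that is given only $\lambda$ and the sizes. This holds against all polynomial-size distinguishers, including those that know $\Pi$ and $c$.
\end{itemize}
Such obfuscators exist if Learning with Errors, with subexponential modulus-to-noise ratio, is hard for polynomial-size circuits \citep{GKW17,WZ17}. The perfectly correct version stated here is due to \citet{GKVW20}.

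Fix $p=\lceil6/\eta\rceil$ and let $K=B^p$, where $B$ is a large power of two. Put $\lambda=B\log_2K$. All polynomial bounds below may depend on $p$.

\begin{lemma}[Correlation Reveals a Key]\label{lem:tree}
For all large $B$ there is a map $V$ from $p$-tuples of $\lambda$-bit keys to $\{\pm1\}^K$, together with polynomial-size circuits $\mathrm{List}_1,\dots,\mathrm{List}_p$ that each output fewer than $K$ keys, such that the following holds. For all keys and every integer vector $\vu$ of a given polynomial bit length,
\[
|\langle\vu,V(\kappa_1,\dots,\kappa_p)\rangle|>B^2\|\vu\|_2
\quad\Longrightarrow\quad
\kappa_h\in\mathrm{List}_h(\vu,\kappa_1,\dots,\kappa_{h-1})\ \text{ for some }h\in[p].
\]
\end{lemma}

\begin{proof}
\emph{An inner code.} Let $\F$ be the field with $K$ elements, and let $\theta^2=\lceil8(p\ln K+5)\rceil$. There is a table $G:\F^p\to\{\pm1\}^B$ such that
\begin{equation}\label{eq:inner}
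\big|\{\sigma\in\F^p:|\langle G(\sigma),\bm s\rangle|>\theta\|\bm s\|_2\}\big|<B\qquad\text{for every }\bm s\in\R^B .
\end{equation}
To see this, choose $G$ uniformly. A violation gives $B$ codewords that form a matrix of operator norm above $\theta\sqrt B$. The norm is at most twice the maximum of the bilinear form over a $1/4$-net of the sphere, and such a net exists with at most $9^B$ points. By Hoeffding's inequality, a violation has probability at most $(81K^pe^{-\theta^2/8})^B<1$.

\emph{The map $V$.} Fix an irreducible $I\in\F[X]$ of degree $B$. Identify keys with polynomials over $\F$ of degree less than $B$, and write $\kappa^{[i]}=\kappa^{B^i}\bmod I$. Arrange the $K$ coordinates as the leaves of a complete $B$-ary tree of height $p$. At each height, identify the nodes with distinct elements of $\F$. A node $z$ of height $h\ge1$ receives the symbol
\[
\sigma_z=\big(\kappa_h^{[0]}(z),\dots,\kappa_h^{[p-1]}(z)\big),
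\]
and the edges to its children receive the signs $G(\sigma_z)$. Let $V_j$ be the product of the signs on the path from the root to leaf $j$.

Given $\vu$, put $S_j=u_j$ at the leaves. At an inner node put $S_z=\langle G(\sigma_z),\bm s_z\rangle$, where $\bm s_z$ lists the values at the children of $z$. The value at the root is $\langle\vu,V\rangle$. Call an inner node \emph{large} if $|S_z|>\theta\|\bm s_z\|_2$.

\emph{Many large nodes reveal a key.} From $\vu$ and $\kappa_1,\dots,\kappa_{h-1}$, the circuit $\mathrm{List}_h$ computes $\bm s_z$ for all nodes $z$ of height $h$. By scanning the table $G$, it collects every symbol $\sigma$ with $|\langle G(\sigma),\bm s_z\rangle|>\theta\|\bm s_z\|_2$ for some such $z$. There are at most $K/B$ nodes, so by \eqref{eq:inner} it collects fewer than $K=B^p$ symbols.

Linear algebra then gives a nonzero $R\in\F[Y_0,\dots,Y_{p-1}]$, of degree less than $B$ in each variable, that vanishes on all collected symbols. The polynomial
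\[
R^*(Z)=R\big(Z,Z^B,\dots,Z^{B^{p-1}}\big)
\]
is nonzero and has degree less than $K$. The circuit outputs its roots in the field $\F[X]/(I)$. In characteristic two, they can be found in deterministic polynomial time \citep{Ber70}.

Suppose at least $pB^2$ nodes of height $h$ are large. Their symbols are all collected, so each of these nodes is a root of $R(\kappa_h^{[0]}(X),\dots,\kappa_h^{[p-1]}(X))$. This polynomial has degree less than $pB^2$ and must be zero. Reducing modulo $I$ gives $R^*(\kappa_h)=0$, so $\kappa_h$ is listed.

\emph{Few large nodes imply small correlation.} Suppose no key is listed. Then there are fewer than $p^2B^2$ large nodes in total. Mark the root, the large nodes and their ancestors. This marks at most $p^3B^2$ nodes.

The unmarked children of marked nodes number at most $p^3B^3$, and their subtrees partition the leaves. No such subtree contains a large node. For its root $z$, induction on the height gives $|S_z|\le\theta^p\|\vu_z\|_2$, where $\vu_z$ is the restriction of $\vu$ to the leaves below $z$. The value $\langle\vu,V\rangle$ is a signed sum of these $S_z$. By Cauchy--Schwarz,
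\[
|\langle\vu,V\rangle|\le\theta^p(pB)^{3/2}\|\vu\|_2\le B^2\|\vu\|_2
\]
for large $B$, because $\theta^p$ is polylogarithmic in $B$.
\end{proof}

\paragraph{Efficient decoys.}
Let $m$ be the largest power of two not exceeding $d/B^5$. Put $N=Km$ and $r=4B^4m$. Let $\cD$ consist of the sign vectors obtained by splitting $[N]$ into at most $2r$ intervals and following, on each interval, one signed row of the $N\times N$ Walsh--Hadamard matrix. This class contains the constants and has at most $(2N^2)^{2r}$ elements. ERM over it takes polynomial time by dynamic programming.

We claim that $\conv\cD\supseteq\cU_r$. Given $\vu\in\cU_r$, split $[N]$ greedily into maximal intervals on which $\vu$ has squared norm at most one. Any two consecutive intervals have total squared norm above one, so there are at most $2r$ intervals. By Parseval's identity and Cauchy--Schwarz, a vector of Euclidean norm at most one is a combination of the rows whose coefficients have $\ell_1$ norm at most one. It is thus a mixture of signed rows. Using these mixtures independently on the intervals proves the claim.

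\paragraph{The instance.}
Draw a uniformly random balanced $c$, and let $P$ be uniform on the pairs $(x,c(x))$. For each $t\in[K]$, independently draw uniform keys $\kappa_{t,1},\dots,\kappa_{t,p}$ and a uniform $\bm\omega_t\in\{\pm1\}^K$. Define
\[
\vv_t=\bm\omega_t\odot V(\kappa_{t,1},\dots,\kappa_{t,p}),\qquad\varphi_t(x)=v_{t,c(x)},\qquad\cH=\cD\cup\{\pm\varphi_t:t\in[K]\}.
\]
The $\vv_t$ are independent and uniform, so this is \eqref{eq:plant} with $\beta=1$ and $L=K$. By \eqref{eq:marginfail}, the margin is at least $1/6$ with probability $1-o(1)$.

\paragraph{The circuit.}
On input $(\vb,i)$, let $\Pi_{t,h}$ compute the class sums $u_j=\sum_{x:c(x)=j}b(x)$. It then outputs the $i$-th element of
\[
\mathrm{List}_h(\bm\omega_t\odot\vu,\kappa_{t,1},\dots,\kappa_{t,h-1}),
\]
or zero if there is none. Pad these circuits to a fixed common size. Obfuscate $\Pi_{t,h}$ with key $\kappa_{t,h}$ and message $c$.

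On a query $\vw$, the binary learner computes the best decoy $\psi$ and the vector $\vb=\vb(\vw)$ of Lemma~\ref{lem:clip}. It runs every obfuscated program on $(\vb,i)$ for all $i\in[K]$. There are two cases.
\begin{itemize}
\item Some program returns $c$. The learner forms the classifier that equals $\sign\big(\sum_{x:c(x)=j}w(x)\big)$ on class $j$. This is optimal among classifiers that are constant on classes, and these include every $\pm\varphi_t$. The learner returns the better of this classifier and $\psi$.
\item Every program returns $\bot$. By Lemma~\ref{lem:tree}, for all $t$,
\[
|\langle\vb,\varphi_t\rangle|=|\langle\vu,\vv_t\rangle|\le B^2\sqrt m\,\|\vb\|_2=\tfrac12\sqrt r\,\|\vb\|_2 .
\]
By Lemma~\ref{lem:clip}, $\psi$ is optimal in $\cH$, and the learner returns it.
\end{itemize}
So on every query the answer is at least as good as every member of $\cH$. All answers lie in a class of size at most $(2N^2)^{2r}+2^K$. This is at most $2^d$ for large $B$, since $r\le4d/B$, $N$ is polynomial in $B$, and $d\ge2K$. This proves the first property.

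\paragraph{The error.}
Fix a polynomial-time learner. Replace the $pK$ obfuscated programs by simulated ones, one at a time, in order of decreasing $h$.

Consider the step that replaces program $(t,h)$. Apart from its role as the key of this program, $\kappa_{t,h}$ occurs only in the circuits $\Pi_{t,h'}$ with $h'>h$, and these have already been replaced. It is therefore uniform and independent of $\Pi_{t,h}$, of $c$, of the sample and of all other programs in the current circuit. A distinguisher that knows $c$ can run the learner and check its prediction at a uniform point. By security, each step changes the expected accuracy negligibly.

After the last step, the circuit is independent of $c$. Since $N\ge K^{1-5/p}d/2$ and $5/p<\eta$, Lemma~\ref{lem:guess} bounds the expected accuracy by $1/K+n/N=o(1)$. The accuracy with the real circuit is thus also $o(1)$. This remains true after conditioning on the event that the margin is at least $1/6$. Some instance with this margin therefore has expected error $1-o(1)$. \qed

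\section{Proof of the Upper Bound}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The list.} Split $[K]$ into $s$ nonempty groups of size at most $k$. For $\vg\in\cG_k$ and $\sigma\in\{\pm1\}^s$, form the vote vector that equals $\sigma_a\vg$ on group $a$, truncated to the size of that group. Let $\cL_s$ be the set of these vectors. For any $\vu\in\R^K$, let $\vu_a$ be its part in group $a$, padded with zeros to length $k$. By \eqref{eq:four},
\begin{equation}\label{eq:list}
\max_{\vv\in\cL_s}\langle\vu,\vv\rangle\ge\E_{\vg}\sum_{a=1}^s|\langle\vu_a,\vg\rangle|\ge\frac1{\sqrt3}\sum_{a=1}^s\|\vu_a\|_2\ge\frac{\|\vu\|_1}{\sqrt{3k}} .
\end{equation}

\emph{Training error.} Fix a round with weights $\mW$. Averaging Assumption~\ref{ass} against $\mW$ gives a $\varphi\in\cH$ for which the vector $u_j=\sum_i\mW_{ij}\mY_{ij}\varphi(x_i)$ has $\|\vu\|_1\ge\gamma$. By \eqref{eq:list}, some $\vv\in\cL_s$ has $\gamma(\vv,\varphi,\mW)\ge\gamma/\sqrt{3k}$. The answer $\varphi_{\vv}$ is at least as good, so $\gamma_t\ge\gamma/\sqrt{3k}$.

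After $T$ rounds, \eqref{eq:exp} is below $1/(nK)$, and hence $\mY_{ij}f_j(x_i)>0$ for all $i,j$. The same holds if the algorithm stops early with $\gamma_t=1$.

\emph{Test error.} Say that $\vf$ fails on $(x,c)$ if $y_j(c)f_j(x)\le0$ for some $j$. Every misclassification is a failure. We bound the number $\Gamma$ of failure patterns of the possible outputs on $2n$ examples.

By Sauer's lemma, there are at most $\big((2n+1)^d|\cL_s|\big)^T$ choices of the vote vectors and of the values of the binary classifiers. Once these are fixed, the pattern is determined by which of $2nK$ linear forms in the $T$ coefficients are positive. This leaves at most $(2nK+1)^T$ possibilities. Therefore
\[
\ln\Gamma=O\big(T(d+s)\ln(nK)\big).
\]

By the double-sample bound \citep{BEHW89}, the probability that some ensemble has no failure on the sample but has failure probability above $z$ is at most $2\Gamma\,2^{-zn/2}$. Integrating over $z$ bounds the expected error by $O((1+\ln\Gamma)/n)$. The theorem follows from $k(d+s)\le2(K+Kd/s)$.
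\end{proof}

\section{Other Missing Proofs}\label{sec:other}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:upper} with $s=\min\{K,\lfloor\frac12\log_2Q\rfloor\}$, so that $Kd/s=O(d+Kd/\ln Q)$. Let $n$ be a large constant times $\Lambda^2(K+Kd/s)/(\gamma^2\eps)$, rounded up. Then $\ln(nK)=O(\Lambda)$ and the expected error is at most $\eps$. The number of calls is at most $16K^4T\sqrt Q$, which is at most $Q$ by \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
For the first part, apply Theorem~\ref{thm:upper} with $s=\lfloor\frac12\log_2Q\rfloor\le K$. The number of calls is at most $16K^4T\sqrt Q\le Q$, because $Q\ge n^{C_0}$.

For the second part, let the sample be the whole domain $[n]$ with a uniformly random balanced labeling $c$. Use the planted instance with $m=n/K$ and $r=32\beta^2m\ln Q$. Since $\beta^2m\ge36K$ and $Q\ge n^{C_0}$, Lemma~\ref{lem:hide} applies. With probability at least $9/10$, the sample has margin $\gamma$ and every answer lies in $\cD$.

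The predictions of an ensemble of $T$ given decoys are determined by which of at most $nK^2$ linear forms in its $KT$ coefficients are positive. Ensembles of at most $T$ decoys thus produce at most
\[
|\cD|^T(nK^2+1)^{KT}\le e^{6Tr}
\]
labelings. Here we used Lemma~\ref{lem:decoy} and $r\ge K\ln Q$.

There are at least $K^n/(n+1)^K$ balanced labelings. A fixed labeling therefore agrees with $c$ on at least half of the points with probability at most
\[
2^nK^{-n/2}(n+1)^K\le K^{-n/5},
\]
where we used $K\ge32$ and $m\ge3200$. Let $T=\lfloor n\ln K/(60r)\rfloor$. By a union bound, some ensemble of at most $T$ decoys reaches accuracy $1/2$ with probability at most $K^{-n/10}\le1/10$.

Hence, with probability at least $4/5$, the instance has margin $\gamma$ and every ensemble of answers with accuracy at least $1/2$ has more than
\[
\frac{n\ln K}{60r}=\Omega\Big(\frac{K\ln K}{\gamma^2\ln Q}\Big)
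\]
terms. By averaging, there is a fixed instance with margin $\gamma$ on which this holds with probability at least $4/5$ over the coins of the algorithm.
\end{proof}

\end{document}
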